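\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\tm}{\theta_{\rm max}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Ai}{Ai}

\begin{document}
\title{\Large\bf An Airy law for the time to congestion in overloaded\\
$M/G/s$ systems with a regular service density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the first time $T$ at which more than $K$ customers wait in an
$M/G/s$ queue with unit mean service time and arrival rate
$\lambda=s-\beta\sqrt s$. We let $s\to\infty$ with $\beta\to-\infty$,
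$\lambda/s$ bounded and $K=o(\sqrt s)$. For the Halfin-Whitt diffusion, which
corresponds to exponential service, Fralix, Knessl and van Leeuwaarden found
that the decay rate of $\PP(T>t)$ has a correction term determined by an Airy
equation. We prove that the same equation gives the correction for the queue
itself, for every service time with finite variance and a density $f$
satisfying $\int(1+x)|\dd f(x)|<\infty$. At a fixed overload, with $K/s^{1/3}$
converging to a finite limit, the correction is of order $s^{1/3}$. The queue
conditioned to avoid congestion for a long time then fluctuates on the scale
$s^{1/3}$, and its time-averaged finite-dimensional distributions converge to
those of a Ferrari-Spohn diffusion. The Airy law fails for constant service
times.

\medskip\noindent
{\it AMS Subject Classification}: 60K25, 60F10, 60J60, 15A15.
\end{abstract}

\section{Introduction}
The regime of Halfin and Whitt \cite{HW} describes a queue with many servers
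$s$, unit mean service times and arrival rate $s-\beta\sqrt s$. When service is
exponential, the centered and scaled number of customers converges to a
diffusion with piecewise linear drift. Fralix, Knessl and van Leeuwaarden
\cite{FKL} computed the Laplace transform of the time this diffusion needs to
reach a level $b$, and studied its dominant singularity $\tm$ in three regimes.
The third, $\beta\to-\infty$ and $b\to0$, represents an overloaded system with
a small waiting room. With $b|\beta|^{1/3}$ fixed, $\tm$ differs from
$-\beta^2/4$ by a term of order $|\beta|^{2/3}$, whose coefficient is found by
matching an Airy function to a sine.

This result is extracted from parabolic cylinder functions, and so appears to
be tied to exponential service. We ask whether it holds for the queue itself
with other service distributions. Exact first passage transforms are available
for birth-death models \cite{KL}. With general service the Halfin-Whitt limit
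solves a convolution equation (Reed \cite{Reed}), and its Markov description is
infinite-dimensional (Aghajani and Ramanan \cite{AR}). The large deviation
results of Gamarnik and Goldberg \cite{GG} and of Blanchet and Lam \cite{BL}
treat congestion as a rare event in an underloaded system, whereas here the
rare event is its absence. We know of no earlier result on the correction term
for nonexponential service.

We show that, under a mild regularity condition on the service density, the
equation of \cite{FKL} remains valid. The service distribution enters the
correction only through two explicit scale factors. This holds from arbitrarily
slow divergence of $\beta$ up to a fixed traffic intensity greater than one. We
also identify how the queue behaves while it avoids congestion, and show that
constant service times obey a different law.

Brownian motion pushed against a wall by a linear potential leads to the
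diffusion of Ferrari and Spohn \cite{FS}. Ioffe, Shlosman and Velenik
\cite{ISV} proved that diffusions of this type are universal limits for random
walks in such potentials. The queue is not a random walk: it remembers an
arrival for a whole service time, and this spans a diverging number of
relaxation times of the limiting diffusion. It is classical that departures
from many busy servers look locally like a Poisson process \cite{Whitt}, but we
need this on an exponentially rare event and over an unbounded horizon. For one
bound we write the law of a path as a permanent and apply the van der Waerden
inequality. For the other we couple the departure times with uniform variables.
Section~\ref{sec:main} states the results, and
Sections~\ref{sec:thm}--\ref{sec:det} contain the proofs.

\section{Main results}\label{sec:main}
Consider an $M/G/s$ queue with arrival rate $\lambda>s$ and service in order of
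arrival. Unless stated otherwise, it starts empty. Let $s+Y(t)$ be the number
of customers at time $t$, so that $Y^+=\max(Y,0)$ customers wait and
$Y^-=\max(-Y,0)$ servers are idle. For an integer $K\ge0$ define
\begin{equation}\label{tmax}
T=\inf\{t:Y(t)>K\},\qquad \tm=\lim_{t\to\infty}\frac1t\log\PP(T>t).
\end{equation}
The limit exists by Lemma~\ref{lem:exist}, and it is the abscissa of
convergence of $\EE[\e^{-\theta T}]$. The time $T$ is also the time of the
first loss in the system with $K$ waiting places.

We make the following assumptions on the service time $S$ and the parameters.
\begin{itemize}
\item[(A)] $S$ has mean one, finite variance, and a density $f$ which, extended
by zero to $(-\infty,0]$, satisfies $\int(1+x)|\dd f(x)|<\infty$.
\item[(R)] The law of $S$ is fixed, $s\to\infty$, $\lambda/s$ stays bounded,
$\beta=(s-\lambda)/\sqrt s\to-\infty$ and $b=K/\sqrt s\to0$.
\end{itemize}
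The condition on $f$ holds for every bounded density with finitely many
intervals of monotonicity. Phase-type, lognormal and uniform distributions
satisfy (A). Assumption (R) is the counterpart for the queue of Regime (iii) in
\cite{FKL}, and it includes any fixed $\lambda/s>1$.

Let $p>0$ be the unique solution of $\lambda\EE[S\e^{-pS}]=s$, and put
\begin{equation}\label{par}
a=\lambda\EE[\e^{-pS}],\qquad I=\lambda-a-ps,\qquad
\ell=(a/p)^{1/3},\qquad \gamma=a/\ell^2=(ap^2)^{1/3}.
\end{equation}
For $B\ge0$ let $\kappa(B)$ be the lowest eigenvalue of
\begin{equation}\label{eig}
-\psi''(x)+x^-\psi(x)=\kappa\psi(x),\quad x<B,\qquad\psi(B)=0,
\end{equation}
and let $\psi_B$ be the positive eigenfunction with $\int\psi_B^2=1$. It is a
multiple of $\Ai(-x-\kappa)$ for $x\le0$, and of $\sin(\sqrt\kappa(B-x))$ for
$x\ge0$. Thus $\kappa(0)=2.338\ldots$ is the smallest zero of $\Ai(-\kappa)$,
and for $B>0$ the eigenvalue is the smallest positive root of
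\begin{equation}\label{airy}
\sqrt\kappa\,\cot(B\sqrt\kappa)=\frac{\Ai'(-\kappa)}{\Ai(-\kappa)}.
\end{equation}
The function $\kappa$ is continuous, and $B^2\kappa(B)\to\pi^2$ as
$B\to\infty$.

\begin{theorem}[Airy law]\label{thm:rate}
Under {\rm (A)} and {\rm (R)},
\begin{equation}\label{main}
\tm=-I-\gamma\,\kappa(K/\ell)\,\bigl(1+o(1)\bigr).
\end{equation}
\end{theorem}

If $\lambda/s$ is fixed, then $I$ is proportional to $s$, while $\ell$ and
$\gamma$ are proportional to $s^{1/3}$. If $\lambda/s\to1$, then
$p\sqrt s\sim|\beta|/\EE[S^2]$, and hence
\[
I\sim\frac{\beta^2}{2\EE[S^2]},\qquad
\gamma\sim\Bigl(\frac{|\beta|}{\EE[S^2]}\Bigr)^{2/3},\qquad
\ell\sim\sqrt s\,\Bigl(\frac{\EE[S^2]}{|\beta|}\Bigr)^{1/3}.
\]
The exact $I$ must in general be kept in \eqref{main}. For $\EE[S^2]=2$ these
are the scales of \cite[Proposition 8]{FKL}, and \eqref{airy} is the equation
given there, with $\eta=-\kappa$ and $B_*=2^{1/3}B$. (The correction is printed
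there with the opposite sign. Ours agrees with the derivation in
\cite[Section 4]{FKL}.)

We next describe the conditioned queue. Put $X(u)=Y(u/\gamma)/\ell$. Let $W$ be
a Brownian motion with variance $2$ per unit time, and let $\xi$ be the
stationary diffusion on $(-\infty,B)$ with
\[
\dd\xi(u)=2\frac{\psi_B'(\xi(u))}{\psi_B(\xi(u))}\,\dd u+\dd W(u),
\]
whose marginal density is $\psi_B^2$. Fix times
$0\le\tau_1<\dots<\tau_d=\tau$ and a bounded Lipschitz function $\phi$ on
$\RR^d$. For a path $y$ write $\phi_u(y)=\phi(y(u+\tau_1),\dots,y(u+\tau_d))$.

\begin{theorem}[Conditioned queue]\label{thm:path}
Assume {\rm (A)}, {\rm (R)} and $K/\ell\to B\in[0,\infty)$. For every $\eps>0$,
\[
\limsup_{s\to\infty}\limsup_{t\to\infty}\frac1{\gamma t}\log
\PP\left(\Bigl|\frac1{\gamma t}\int_0^{\gamma t}\phi_u(X)\dd u
-\EE[\phi_0(\xi)]\Bigr|>\eps\;\Big|\;T>t\right)<0 .
\]
\end{theorem}

In particular, condition on $T>t$ and view $X$ from a uniform point of
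$[0,\gamma t]$. As first $t\to\infty$ and then $s\to\infty$, its
finite-dimensional distributions converge to those of $\xi$. In the same limit,
the fraction of time with an idle server tends to
\[
\int_{-\infty}^0\psi_B(x)^2\dd x
=\kappa\Bigl(\kappa+\frac B2-\frac{\sin(2B\sqrt\kappa)}{4\sqrt\kappa}\Bigr)^{-1},
\qquad\kappa=\kappa(B).
\]

When $K/\ell\to\infty$, the correction in \eqref{main} is asymptotic to
$\pi^2a/K^2$. For constant service times it is at most half of this, so the
assumption of a density cannot simply be dropped.

\begin{proposition}[Constant service times]\label{prop:det}
Let $S\equiv1$, and assume {\rm (R)} and $K\to\infty$. Then
$-\tm\le I+(1+o(1))\pi^2a/(2K^2)$.
\end{proposition}

The theorems follow from two bounds. For the first, let $\Theta$ be the lowest
eigenvalue of
\begin{equation}\label{disc}
-a\bigl[\Psi(y+1)-2\Psi(y)+\Psi(y-1)\bigr]+py^-\Psi(y)=\Theta\Psi(y)
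\end{equation}
on $\mathcal S=\{-\lfloor\sqrt s\rfloor,\dots,K\}$, with $\Psi=0$ outside
$\mathcal S$.

\begin{proposition}\label{prop:low}
Under {\rm (A)} and {\rm (R)} there is a constant $C$ such that, for all large
$s$,
\[
-\tm\le I+\Theta+C(1+\sqrt\Theta).
\]
\end{proposition}

\begin{proposition}\label{prop:up}
Assume {\rm (A)} and {\rm (R)}. In place of the choice in \eqref{par}, allow
$\ell$ to be any sequence with $(a/p)^{1/3}\le\ell=o(\sqrt s)$, and put
$\gamma=a/\ell^2$ and $X(u)=Y(u/\gamma)/\ell$. Suppose that
$K/\ell\to B<\infty$ and $\EE[\phi_0(\xi)]=0$. For every $\eps>0$ there is
$\vartheta_0>0$ such that, for $0\le\vartheta\le\vartheta_0$,
\begin{equation}\label{up}
\limsup_{s\to\infty}\limsup_{t\to\infty}\frac1{\gamma t}\log
\EE\Bigl[\exp\Bigl(It+\vartheta\int_0^{\gamma t}\phi_u(X)\dd u\Bigr);T>t\Bigr]
\le-\kappa(B)+\eps\vartheta .
\end{equation}
\end{proposition}

\section{Proofs of Theorem \ref{thm:rate} and Theorem \ref{thm:path}}
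\label{sec:thm}
We write $A(t)$, $E(t)$ and $D(t)$ for the numbers of arrivals, entries into
service and departures in $(0,t]$. We take $f$ left-continuous and define the
tilted density
\[
g(x)=(\lambda/a)\,\e^{-px}f(x),
\]
with distribution function $G$ and tail $\bar G=1-G$. Its mean is $s/a$, so
arrival rate $a$ and service density $g$ give a critically loaded queue. Under
(A) and (R), $p$ is bounded, $s\le a\le\lambda$, and $\int(1+x)|\dd g(x)|$ is
bounded. Moreover
\[
1-s/\lambda=\EE[S(1-\e^{-pS})]\le p\,\EE[S^2],
\]
so that $p\sqrt s\to\infty$. Consequently
\begin{equation}\label{scales}
\gamma\to\infty,\qquad\gamma=O(s^{1/3}),\qquad
\ell\to\infty,\qquad\ell=o(\sqrt s).
\end{equation}

\begin{lemma}\label{lem:exist}
For any service distribution the limit in \eqref{tmax} exists. For every
initial state with at most $s+K$ customers and every $t>0$,
\[
\PP(T>t)\le(1+\lambda t)^{s+K}\e^{\tm t}.
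\]
\end{lemma}

\begin{proof}
For the initially empty queue let $z(t)=\PP(T>t,\,Y(t)=-s)$. Then
$z(t+u)\ge z(t)z(u)$ and $z(t)\ge\e^{-\lambda t}$. Hence
$\theta_*=\lim t^{-1}\log z(t)$ exists and $z(t)\le\e^{\theta_*t}$.

A customer enters service as soon as he has arrived and fewer than $s$ of his
predecessors remain. By induction, deleting customers does not delay any of the
others. It therefore suffices to bound $\PP(T>t)$ for the empty start. If
$T>t$, deleting the $k\le s+K$ customers present at time $t$ leaves a
configuration counted by $z(t)$. By Mecke's formula for the marked Poisson
input, the expected number of $k$-subsets whose deletion has this effect is
$(\lambda t)^kz(t)/k!$. Thus $z(t)\le\PP(T>t)\le(1+\lambda t)^{s+K}z(t)$, and
$\tm=\theta_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Passing to a subsequence, we may assume that $K/\ell\to B\in[0,\infty]$.

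Let $B<\infty$. Proposition~\ref{prop:up} with $\vartheta=0$ gives
$-\tm-I\ge\gamma(\kappa(B)-o(1))$. For the converse, insert $\chi(y/\ell)$ in
the Rayleigh quotient of \eqref{disc}, with $\chi$ smooth and compactly
supported in $(-\infty,B)$. This is admissible for large $s$ by \eqref{scales}.
Since $a/\ell^2=p\ell=\gamma$,
\[
\limsup\frac\Theta\gamma\le\frac{\int(\chi'^2+x^-\chi^2)\dd x}{\int\chi^2\dd x}.
\]
The infimum of the right side is $\kappa(B)$, and Proposition~\ref{prop:low}
completes this case.

Let $B=\infty$, so that $\gamma\kappa(K/\ell)\sim\pi^2a/K^2\to\infty$. The test
function $\sin(\pi y/K)$ on $\{0,\dots,K\}$ gives $\Theta\le\pi^2a/K^2$, and
Proposition~\ref{prop:low} yields the upper bound on $-\tm-I$. For fixed $B'>0$,
Proposition~\ref{prop:up} on the scale $K/B'$ gives
$-\tm-I\ge(B'^2\kappa(B')-o(1))a/K^2$. Now let $B'\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:path}]
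Subtract a constant so that $\EE[\phi_0(\xi)]=0$. Apply
Proposition~\ref{prop:up} with $\eps/2$ to $\phi$ and to $-\phi$, with a common
$\vartheta>0$. By Markov's inequality and Theorem~\ref{thm:rate}, the iterated
limit is at most
$-\eps\vartheta-\kappa(B)+\eps\vartheta/2+\kappa(B)<0$.
\end{proof}

\section{Proof of Proposition \ref{prop:low}}
Throughout this section $t=s^2$, and $s$ is so large that $K\le\sqrt s$ and
$\Theta\le\sqrt s$. The latter is possible because a test function
$\chi(y/\ell)$ supported on the negative axis shows that $\Theta=O(\gamma)$.
Constants $C$ depend only on $f$ and the bound on $\lambda/s$.

\subsection{The law of a path as a permanent}
For $y\in\mathcal S$ let $\PP^*_y$ be the law of the queue with arrival rate
$a$, service density $g$ and $Y(0)=y$, in which the customers initially in
service have independent residual times with density $g_0=(a/s)\bar G$.

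Compare this with the original queue started from $y$, with residual density
proportional to $\e^{px}g_0(x)$. The normalizing constant is at most
$\lambda/s$, because $\e^{px}\bar G(x)\le(\lambda/a)\PP(S>x)$. The likelihood
ratio of the original input with respect to the tilted one is therefore at
least $\exp(-Cs-(\lambda-a)t+pw)$, where $w$ is the total work of the initial
customers and the arrivals in $(0,t]$. Since $w\ge st-\int_0^tY^-$,
Lemma~\ref{lem:exist} gives
\begin{equation}\label{tiltlow}
\EE^*_y\bigl[\e^{-p\int_0^tY^-};T>t\bigr]
\le\exp\bigl(Cs\log s+(\tm+I)t\bigr).
\end{equation}

Fix a path of $Y$ on $[0,t]$ with values in $\mathcal S$. It determines the
entry times $e_i$ and the ordered departure times $d_j$, but not which customer
leaves when. Put $n_0=s-Y(0)^-$, $n_1=s-Y(t)^-$ and $n=n_0+E(t)=n_1+D(t)$.
Define an $n\times n$ matrix $\mathsf A$ with one row for each customer who
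receives service in $[0,t]$. Let $g_{(i)}=g_0$ for those in service at time
zero, let $g_{(i)}=g(\cdot-e_i)$ for the others, and set
\[
\mathsf A_{ij}=\frac{g_{(i)}(d_j)}a\quad(j\le D(t)),\qquad
\mathsf A_{ij}=\frac1{n_1}\int_t^\infty g_{(i)}(v)\dd v\quad(j>D(t)).
\]
For a given assignment of departures to customers, the map from service times
to departure times is triangular with unit diagonal. Summing over assignments,
as for order statistics \cite{VV}, we find that the path has
$\PP_y^*$-density
\[
\e^{-at}a^{A(t)+D(t)}\frac{n_1^{n_1}}{n_1!}\per\mathsf A
\;\ge\;\e^{-at}a^{A(t)+D(t)}\per\mathsf A
\]
with respect to Lebesgue measure on its jump times. Impossible assignments have
weight zero because $g=0$ on $(-\infty,0]$.

Let $\Psi>0$ solve \eqref{disc} with $\sum\Psi^2=1$. Let $\PP^\Psi$ be the law
of the birth-death chain on $\mathcal S$ with rates $a\Psi(y\pm1)/\Psi(y)$,
started from its stationary law $\Psi^2$. By \eqref{disc} its total jump rate
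is $2a+py^--\Theta$, so it gives the same path the density
\[
\Psi(Y(0))\Psi(Y(t))\,a^{A(t)+D(t)}
\exp\Bigl(-2at+\Theta t-p\int_0^tY^-\Bigr).
\]
Comparing the two densities and using $\Psi\le1$, we obtain
\begin{equation}\label{compare}
\sum_{y\in\mathcal S}\EE^*_y\bigl[\e^{-p\int_0^tY^-};T>t\bigr]
\ge\e^{-\Theta t}\,\EE^\Psi\bigl[\e^{at}\per\mathsf A\bigr].
\end{equation}

\subsection{A lower bound for the permanent}
Egorychev \cite{Eg} and Falikman \cite{Fa} proved that a doubly stochastic
$n\times n$ matrix has permanent at least $n!/n^n\ge\e^{-n}$. We use the
following known consequence (cf.~\cite{LSW}). If $\mathsf M$ is nonnegative and
$\mathsf P$ is doubly stochastic, then
\begin{equation}\label{vdw}
\log\per\mathsf M\ge-n-\sum_{i,j}\mathsf P_{ij}
\log(\mathsf P_{ij}/\mathsf M_{ij}).
\end{equation}
By continuity it suffices to check this for positive $\mathsf M$. Multiplying a
row or column by a constant changes both sides equally, so by Sinkhorn's
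scaling theorem \cite{Si} we may take $\mathsf M$ doubly stochastic. The sum is
then nonnegative, which proves \eqref{vdw}.

We now measure the irregularity of the path. Let $\mu$ be the measure on $\RR$
equal to $\dd E/a$ on $(0,t]$, to $(1-Y(0)^-/a)\dd u$ on $(-1,0]$, and to
$\dd u$ elsewhere. Let $\nu$ equal $\dd D/a$ on $(0,t]$, $(1-Y(t)^-/a)\dd v$ on
$(t,t+1]$, and $\dd v$ elsewhere. Put $\tilde\mu=\mu-\dd u$ and
$\tilde\nu=\nu-\dd v$. Then
\begin{equation}\label{cum}
(\tilde\mu-\tilde\nu)(-\infty,x]=-Y(x)^-/a,\qquad0\le x\le t.
\end{equation}
The left side is linear on $[-1,0]$ and $[t,t+1]$, and zero outside
$[-1,t+1]$. Define
\[
\eps_1(u)=\int g(v-u)\tilde\nu(\dd v),\qquad
\eps_2(v)=\int g(v-u)\tilde\mu(\dd u).
\]
Since $f$ is positive at some continuity point, there are $h,c_0>0$ and an
integer $q\ge2$, independent of $s$, with $g\ge c_0$ on $[(q-1)h,(q+2)h]$. For
$j\in\mathbb Z$ put $J_j=(jh,(j+1)h]$ and
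\[
\Delta_j=\sup_J\bigl(|\tilde\mu(J)|+|\tilde\nu(J)|\bigr)
+\bigl|(\tilde\mu-\tilde\nu)(-\infty,(j+1)h]\bigr|,
\]
where $J$ runs over the subintervals of $J_j$. Only the $O(t)$ cells that meet
$[-1,t+1]$ can have $\Delta_j\ne0$.

Let $w_i$ be the supremum plus the variation of $g$ on $[(i-1)h,(i+1)h]$. Then
$w_i=0$ for $i<0$, and $\sum_i(1+i)w_i\le C$ by (A). Integration by parts
gives, for $u\in J_i$ and $v\in J_j$,
\begin{equation}\label{koksma}
\Bigl|\int_{J_j}g(v'-u)\tilde\nu(\dd v')\Bigr|\le w_{j-i}\Delta_j,\qquad
\Bigl|\int_{J_i}g(v-u')\tilde\mu(\dd u')\Bigr|\le w_{j-i}\Delta_i .
\end{equation}

\begin{lemma}\label{lem:per}
There is $\eps_0>0$, independent of $s$, such that $\max_j\Delta_j\le\eps_0$
implies
\[
at+\log\per\mathsf A\ge\int_{(0,t]}\eps_2(v)\bigl(\dd D(v)-a\,\dd v\bigr)
-Ca\sum_j\Delta_j^2-Cs .
\]
\end{lemma}

\begin{proof}
The measure $\pi^0=a\,g(v-u)\mu(\dd u)\nu(\dd v)$ has marginals
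$a(1+\eps_1)\mu$ and $a(1+\eps_2)\nu$. We correct it to have marginals $a\mu$
and $a\nu$, and use the result as $\mathsf P$ in \eqref{vdw}.

\smallskip\noindent{\it Step 1: correcting the marginals.}
Take $\eps_0\le h/2$, so that $\mu_j=\mu(J_j)$ and $\nu_j=\nu(J_{j+q})$ lie in
$[h/2,2h]$. With $x_j=(j+1)h$ and $y_j=x_j+qh$, put
\[
\Gamma_j=\int_{J_{j+q}}\eps_2\,\dd\nu,\qquad
F_j=\int_{u\le x_j}\eps_1\,\dd\mu-\int_{v\le y_j}\eps_2\,\dd\nu .
\]
Define
\[
k(u,v)=\begin{cases}
\dfrac{\eps_1(u)}{\nu_j}+\dfrac{\eps_2(v)}{\mu_j}
-\dfrac{\Gamma_j+F_j}{\mu_j\nu_j},&(u,v)\in J_j\times J_{j+q},\\[3mm]
\dfrac{F_j}{\mu_j\nu_{j+1}},&(u,v)\in J_j\times J_{j+q+1},
\end{cases}
\]
and $k=0$ elsewhere. Since $F_j-F_{j-1}=\int_{J_j}\eps_1\dd\mu-\Gamma_j$, direct
integration gives
\[
\int k(u,v)\nu(\dd v)=\eps_1(u),\qquad\int k(u,v)\mu(\dd u)=\eps_2(v).
\]
Thus $\pi=a\,(g(v-u)-k(u,v))\mu(\dd u)\nu(\dd v)$ has marginals $a\mu$ and
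$a\nu$.

\smallskip\noindent{\it Step 2: the size of the correction.}
The signed measure
\[
\omega=g(v-u)(\mu\otimes\nu-\dd u\,\dd v)
=g(v-u)(\mu\otimes\tilde\nu+\tilde\mu\otimes\dd v)
\]
is finite, with marginals $\eps_1\mu+\tilde\mu$ and $\eps_2\nu+\tilde\nu$.
Hence
\[
F_j=\omega\{u\le x_j,\,v>y_j\}-\omega\{u>x_j,\,v\le y_j\}
-\tilde\mu(-\infty,x_j]+\tilde\nu(-\infty,y_j].
\]
By \eqref{koksma},
$|\omega(J_i\times J_{i'})|\le Cw_{i'-i}(\Delta_i+\Delta_{i'})$. The first term
of $F_j$ is therefore bounded by $C\sum_i\bar w_{|i-j|}\Delta_i$, where
$\bar w_m=\sum_{i\ge m}w_i$ satisfies $\sum_{m\ge0}\bar w_m\le C$. The
remaining terms together are bounded by $C(\Delta_j+\dots+\Delta_{j+q})$. Using
\eqref{koksma} also for $\eps_1$, $\eps_2$ and $\Gamma_j$, we get
\[
\sup_{J_j\times\RR}|k|\le\sum_iw^*_{i-j}\Delta_i
\]
for nonnegative weights with $\sum_iw^*_i\le C$. For small $\eps_0$ this gives
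$|k|\le c_0$. As $g(v-u)\ge c_0$ wherever $k\ne0$, the measure $\pi$ is
nonnegative. By Young's convolution inequality,
\begin{equation}\label{chi}
\int\Bigl(\frac{\dd\pi}{\dd\pi^0}-1\Bigr)^2\dd\pi^0
\le\frac a{c_0}\iint k^2\,\dd\mu\,\dd\nu\le Ca\sum_j\Delta_j^2 .
\end{equation}

\smallskip\noindent{\it Step 3: passing to matrices.}
The signed measure $\pi-a\,g(v-u)\dd u\,\dd v$ is finite, is carried by
$\{u<v\}$, and has marginals $a\tilde\mu$ and $a\tilde\nu$. Because $g$ has
mean $s/a$, \eqref{cum} gives
\begin{equation}\label{flow}
\pi\{u\le x<v\}=s-Y(x)^-,\qquad0\le x\le t .
\end{equation}
Restrict $\pi$ to $\Omega=\{u\le t,\,v>0\}$. Assign the mass at $u=e_i$ to the
corresponding row, and divide the mass on $u\le0$ equally among the $n_0$
initial rows. Likewise assign the mass at $v=d_j$ to column $j$, and divide the
mass on $v>t$ equally among the last $n_1$ columns. By Step 1 and \eqref{flow},
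the resulting matrix $\mathsf P$ is doubly stochastic.

The same procedure turns $\pi^0$ into a matrix $\mathsf M$. We have
$\mathsf M_{ij}\le(s/n_0)\mathsf A_{ij}$ in the initial rows and
$\mathsf M_{ij}\le\mathsf A_{ij}$ in the others. Hence
$\per\mathsf A\ge\e^{-s}\per\mathsf M$. The log-sum inequality, the bound
$z\log z\le(z-1)+(z-1)^2$ and \eqref{chi} give
\[
\sum_{i,j}\mathsf P_{ij}\log\frac{\mathsf P_{ij}}{\mathsf M_{ij}}
\le\int_\Omega\log\frac{\dd\pi}{\dd\pi^0}\,\dd\pi
\le n-\pi^0(\Omega)+Ca\sum_j\Delta_j^2 .
\]
Now $2n\le D(t)+E(t)+2s$ and $\pi^0(\Omega)\ge\int_{(0,t]}(1+\eps_2)\dd D$. So
\eqref{vdw} yields
\[
\log\per\mathsf A\ge-E(t)+\int_{(0,t]}\eps_2\,\dd D-Ca\sum_j\Delta_j^2-Cs .
\]
Finally, since $\mu_j\le2h$ and $\int_0^\infty\bar G\le1$,
\[
at+a\int_0^t\eps_2(v)\dd v\ge\int_{(0,t]}G(t-u)\dd E(u)\ge E(t)-Cs .
\]
Adding the last two inequalities proves the lemma.
\end{proof}

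\subsection{Typical paths of the birth-death chain}
Under $\PP^\Psi$ the total jump rate is always within $C\sqrt s$ of $2a$. The
set of jump times can therefore be enclosed between two Poisson processes of
rates $2a\pm C\sqrt s$. As $|Y|\le\sqrt s$, the increments of $D$ and $E$ over
any interval differ from half the number of jumps by at most $C\sqrt s$. Doob's
inequality and \eqref{cum} now give $\EE^\Psi[\Delta_j^6]\le Cs^{-3}$. With
\eqref{koksma} and $t=s^2$, it follows that
\[
\PP^\Psi\bigl(\max_j\Delta_j>\eps_0\bigr)\le\frac Cs,\qquad
\EE^\Psi\Bigl[a\sum_j\Delta_j^2\Bigr]\le Ct,\qquad
\EE^\Psi[\eps_2(v)^2]\le\frac Cs .
\]
Let $r(y)=a\Psi(y-1)/\Psi(y)\le Cs$ be the death rate. Multiplying \eqref{disc}
by $\Psi$ and summing shows that
\[
\EE^\Psi\bigl[(r(Y(v))-a)^2\bigr]
\le a^2\sum_{y\in\mathbb Z}(\Psi(y-1)-\Psi(y))^2\le a\Theta .
\]
The process $\eps_2$ is predictable, so the martingale
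$\int\eps_2\,(\dd D-r(Y)\dd v)$ has variance at most $Ct$ at time $t$. By the
Cauchy-Schwarz inequality,
\[
\EE^\Psi\Bigl|\int_{(0,t]}\eps_2\,(\dd D-a\,\dd v)\Bigr|
\le C\sqrt t+Ct\sqrt\Theta .
\]
By Lemma~\ref{lem:per} and Markov's inequality,
$\e^{at}\per\mathsf A\ge\exp(-C(1+\sqrt\Theta)t)$ with probability at least
$1/2$. Insert this in \eqref{compare}, use \eqref{tiltlow}, take logarithms and
divide by $t=s^2$. This proves Proposition~\ref{prop:low}. \qed

\section{Proof of Proposition \ref{prop:up}}
Here $\ell$ and $\gamma$ are as in the proposition. Both tend to infinity.

\subsection{A change of measure}
Let $\hat\PP$ be the law of the initially empty queue with arrival rate
$\hat a=a+1$ and service density $\hat g=(ag+f)/\hat a$. This density has mean
at most one, and its total variation is bounded in $s$. For the input up to
time $t$,
\[
\frac{\dd\PP}{\dd\hat\PP}
=\e^{-(\lambda-a-1)t}\prod_{i\le A(t)}\bigl(\e^{-pS_i}+1/\lambda\bigr)^{-1}.
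\]
Bound the factor of a departed customer by $\e^{pS_i}$, and that of a customer
still present by $\lambda$. The departed customers have total service time at
most $st-\int_0^tY^-$. Since $p\ell\ge\gamma$, on $\{T>t\}$ we have
\begin{equation}\label{tiltup}
\frac{\dd\PP}{\dd\hat\PP}
\le\lambda^{s+K}\exp\Bigl(-(I-1)t-\int_0^{\gamma t}X(u)^-\dd u\Bigr).
\end{equation}

\subsection{Comparison with Brownian bridges}
Fix $L>0$ and put $\delta=L/\gamma\to0$. Let $X_k$ be the path $X(kL+\cdot)$ on
$[0,L]$, and let $W^\circ(u)=W(u)-uW(L)/L$, with $W(0)=0$. The next lemma
compares the $X_k$, up to affine functions, with independent copies of
$W^\circ$. The memory of the queue is absorbed by the affine functions.

\begin{lemma}\label{lem:bridge}
Let $\Phi$ be bounded and Lipschitz on $L^1[0,L]$, and unchanged when an affine
function is added to its argument. Then
\[
\limsup_{s\to\infty}\limsup_{n\to\infty}\frac1n\log
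\hat\EE\Bigl[\exp\sum_{k=0}^{n-1}\Phi(X_k);T>n\delta\Bigr]
\le\log\EE\bigl[\e^{\Phi(W^\circ)}\bigr].
\]
\end{lemma}

\begin{proof}
Put $t=n\delta$ and $J_k=(k\delta,(k+1)\delta]$. In this proof $t_i$, $e_i$ and
$d_i$ are the arrival, entry and departure times of the $i$th customer.
Constants do not depend on $s$ or $n$.

\smallskip\noindent{\it Step 1: a coupling.}
Take uniform variables $U_{k,j}$ on $(0,1)$, independent of each other and of
the arrivals. We treat the customers in order. Let $\mathcal F_{i-1}$ be
generated by the whole arrival process and all variables used for the first
$i-1$ customers. It determines $e_i$.

Choose a block $k$ with probability $\int_{J_k}\hat g(x-e_i)\dd x$. Set
$d_i'=(k+U_{k,j})\delta$, where $U_{k,j}$ is the first unused variable of that
block. Given $\mathcal F_{i-1}$ and $k$, the point $d_i'$ is uniform on $J_k$.
Using fresh randomness, draw $d_i\in J_k$ with density proportional to
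$\hat g(\cdot-e_i)$, maximally coupled with $d_i'$. Then $d_i-e_i$ has density
$\hat g$ given $\mathcal F_{i-1}$, so the queue has law $\hat\PP$. Summing the
oscillations of $\hat g$ over the blocks gives
\begin{equation}\label{mismatch}
\hat\PP(d_i\ne d_i'\mid\mathcal F_{i-1})\le C\delta .
\end{equation}

For $v\in[0,1]$ let
$H_{k,v}(x)=\mathbf 1_{J_k}(x)(\mathbf 1\{x\le(k+v)\delta\}-v)$. Let $N_k$ be
the number of departures in $J_k$, and put
\begin{align*}
W_{k,N}(Lv)&=\frac1\ell\Bigl(\int H_{k,v}\,\dd A
-\sum_{j\le N}\bigl(\mathbf 1\{U_{k,j}\le v\}-v\bigr)\Bigr),\\
R_k(v)&=\sum_i\bigl(H_{k,v}(d_i)-H_{k,v}(d_i')\bigr).
\end{align*}
After its linear interpolation is subtracted, $X_k$ takes the value
$W_{k,N_k}(Lv)-R_k(v)/\ell$ at $Lv$. Therefore
\begin{equation}\label{split}
\sum_{k<n}\Phi(X_k)\le\sum_{k<n}\Xi_k+C(Z_1+Z_2),
\end{equation}
where
\[
\Xi_k=\max_{|N-\hat a\delta|\le\ell^{3/2}}\Phi(W_{k,N}),\quad
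Z_1=\frac1\ell\sum_{k<n}\int_0^1|R_k(v)|\dd v,\quad
Z_2=\frac1{\ell^{3/2}}\sum_{k<n}|N_k-\hat a\delta| .
\]

The variable $\Xi_k$ depends only on the arrivals in $J_k$ and on
$(U_{k,j})_j$. So the $\Xi_k$ are independent and identically distributed. We
have $\hat a\delta\sim L\ell^2$. By Donsker's theorems for the Poisson and the
empirical process, $W_{k,\lfloor\hat a\delta\rfloor}\Rightarrow W^\circ$. By
Doob's inequality in $L^2[0,L]$, varying $N$ over the allowed range changes
$W_{k,N}$ by $O(\ell^{-1/4})$ in probability. Hence
$\Xi_k\Rightarrow\Phi(W^\circ)$.

\smallskip\noindent{\it Step 2: an exponential bound.}
Let $H$ be a deterministic function supported on $(0,t]$ with $|H|\le1$, and
put $\bar H(u)=\int H(x)\hat g(x-u)\dd x$. Suppose that $\zeta_i$ is
$\mathcal F_i$-measurable and that, for some $\sigma\le1$,
\[
|\zeta_i|\le2,\qquad\hat\EE[\zeta_i\mid\mathcal F_{i-1}]=\bar H(e_i),\qquad
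\hat\EE[\zeta_i^2\mid\mathcal F_{i-1}]\le\sigma^2,\qquad|\bar H|\le\sigma .
\]
We claim that, for $0<z\le1$,
\begin{equation}\label{expb}
\log\hat\EE\Bigl[\exp z\Bigl(\sum_{i\le A(t)}\zeta_i-\hat a\int H\Bigr);T>t\Bigr]
\le C(z^2\sigma^2at+zKt+za).
\end{equation}
Write the inner difference as
\[
\sum_{i\le A(t)}\bigl(\zeta_i-\bar H(e_i)\bigr)
+\int_0^t\bar H\,(\dd A-\hat a\,\dd u)
+\sum_{i\le A(t)}\bigl(\bar H(e_i)-\bar H(t_i)\bigr)
+\hat a\int_0^t(\bar H-H).
\]
Given the arrivals, the first term is a sum of bounded martingale differences.
Its moment generating function at $2z$ is at most $\exp(Cz^2\sigma^2A(t))$,
which has mean at most $\exp(Cz^2\sigma^2at)$. The second term obeys the same
bound by the exponential formula for Poisson integrals.

The function $\bar H$ is Lipschitz, with the total variation of $\hat g$ as
constant, and it vanishes on $[t,\infty)$. On $\{T>t\}$ the third term is thus
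at most
\[
C\sum_{i\le A(t)}\bigl(\min(e_i,t)-t_i\bigr)=C\int_0^tY^+\le CKt .
\]
The fourth is at most $\hat a$ times the mean of $\hat g$. The Cauchy-Schwarz
inequality gives \eqref{expb}.

\smallskip\noindent{\it Step 3: the error terms.}
We show that for every fixed $m>0$,
\begin{equation}\label{negl}
\limsup_{s\to\infty}\limsup_{n\to\infty}\frac1n
\log\hat\EE[\e^{mZ_j};T>t]\le\log2,\qquad j=1,2 .
\end{equation}
For $Z_1$, Jensen's inequality reduces this to a bound that is uniform in $v$.
In both cases we remove the absolute values by summing over the $2^n$ choices
of signs.

For $Z_1$ apply \eqref{expb} with $H=\sum_{k<n}\pm H_{k,v}$,
$\zeta_i=H(d_i)-H(d_i')$ and $z=m/\ell$. As $H$ has integral zero on each
block, $H(d_i')$ has conditional mean zero and $|\bar H|\le C\delta$. By
\eqref{mismatch} we may take $\sigma^2=C\delta$. For $Z_2$ take
$H=\sum_{k<n}\pm\mathbf 1_{J_k}$, $\zeta_i=H(d_i)$, $z=m\ell^{-3/2}$ and
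$\sigma=1$.

Since $at=nL\ell^2$ and $Kt\le Cn\ell\delta$, in both cases the right side of
\eqref{expb} is at most $C_m(\delta+1/\ell)n+Ca$. This proves \eqref{negl}.

Finally apply H\"older's inequality to \eqref{split}, with exponents
$1/(1-2\eta)$, $1/\eta$ and $1/\eta$. The iterated limit in the lemma is at
most
\[
(1-2\eta)\log\EE\bigl[\e^{\Phi(W^\circ)/(1-2\eta)}\bigr]+2\eta\log2 .
\]
Letting $\eta\downarrow0$ completes the proof.
\end{proof}

\subsection{The Brownian estimate}
Let $0\le\vartheta\le1$ and $L>\tau$. The potentials
\[
V_M(x)=\min\{M,\;x^-+M^2(x-B-1/M)^+\}
\]
increase, as $M\to\infty$, to the function $V_\infty$ that equals $x^-$ for
$x\le B$ and $+\infty$ for $x>B$. For $M\le\infty$ put
\[
\Phi_M(y)=\vartheta\int_0^{L-\tau}\phi_u(y)\dd u-\int_0^LV_M(y(u))\dd u,\qquad
\Phi_M^*(y)=\sup_{l\ {\rm affine}}\Phi_M(y+l).
\]
For finite $M$, Lemma~\ref{lem:bridge} applies to $\Phi^*_M$, and for large $s$
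we have $V_M(X)\le X^-$ until congestion occurs. By \eqref{tiltup}, the left
side of \eqref{up} is therefore at most
\begin{equation}\label{blockbound}
\frac{\tau\|\phi\|_\infty}L+\frac1L\log\EE\bigl[\e^{\Phi_M^*(W^\circ)}\bigr].
\end{equation}

This bound also holds for $M=\infty$. Indeed, fix a continuous $y$ and a real
$z$. As $l\to\infty$, the time that $y+l$ spends in any bounded set tends to
zero. So the decreasing closed sets $\{l:\Phi_M(y+l)\ge z\}$ are compact for
large $M$, and if all are nonempty they have a common point. Thus
$\Phi^*_M(y)\downarrow\Phi^*_\infty(y)$, and bounded convergence applies.

It remains to estimate \eqref{blockbound} for $M=\infty$ and large $L$. From
now on constants do not depend on $L$. Let $l_{x,x'}$ be the affine function
with end values $x$ and $x'$. Lowering these values by at most $1/L$ lowers
$\Phi_\infty(W^\circ+l_{x,x'})$ by at most a constant. Hence
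\begin{equation}\label{endpoints}
\EE\bigl[\e^{\Phi^*_\infty(W^\circ)}\bigr]\le CL^2\iint_{x,x'\le B}
\EE\bigl[\e^{\Phi_\infty(W^\circ+l_{x,x'})}\bigr]\dd x\,\dd x' .
\end{equation}

Suppose that $x\le x'$ and $x<-L^{3/4}$. Use $-V_\infty(z)\le z$ on the time
interval $[0,L^{1/3}]$, where $l_{x,x'}\le(x+B)/2$, and $-V_\infty\le0$
afterwards. The Gaussian variable $\int_0^{L^{1/3}}W^\circ$ has variance at
most $L$, so the integrand is at most $\exp(CL-L^{1/3}|x|/2)$. This region, and
likewise its mirror image, contributes less than any exponential in $L$.

On the remaining square $[-L^{3/4},B]^2$, the transition density of $W$ over
time $L$ is at least $\e^{-C\sqrt L}$. Its contribution to \eqref{endpoints} is
thus at most
\begin{equation}\label{free}
\e^{C\sqrt L}\int_{-\infty}^B\EE_x\bigl[\e^{\Phi_\infty(W)}\bigr]\dd x .
\end{equation}

Let $P_u$ be the Feynman-Kac semigroup of \eqref{eig} on $L^2(-\infty,B)$.
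Since $P_11(x)\le C\e^x$, we have $P_11\in L^2$. Fix $L_0>\tau$, and define
\[
\mathcal K_\vartheta\chi(x)=\EE_x\Bigl[\exp\Bigl(\vartheta\int_0^{L_0-\tau}
\phi_u(W)\dd u-\int_0^{L_0}V_\infty(W(u))\dd u\Bigr)\chi(W(L_0))\Bigr].
\]
For $L=2+jL_0$, the Markov property bounds the integral in \eqref{free} by
\[
\e^{\vartheta\|\phi\|_\infty(2+j\tau)}\,\|P_11\|_2^2\,
\|\mathcal K_\vartheta\|^j .
\]
As $\phi$ is bounded,
$\mathcal K_\vartheta=P_{L_0}+\vartheta\mathcal K'+O(\vartheta^2)$ in operator
norm. Since $\xi$ is the ground state transform of $P_u$,
\[
\langle\psi_B,\mathcal K'\psi_B\rangle
=\e^{-\kappa(B)L_0}(L_0-\tau)\,\EE[\phi_0(\xi)]=0 .
\]
The top eigenvalue of the self-adjoint operator $P_{2L_0}$ is simple and
isolated. First order perturbation of
$\mathcal K_\vartheta^*\mathcal K_\vartheta$ therefore gives
$\|\mathcal K_\vartheta\|=\e^{-\kappa(B)L_0}(1+O(\vartheta^2))$. Letting
$j\to\infty$ in \eqref{blockbound}, we find that the left side of \eqref{up} is
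at most
\[
-\kappa(B)+\vartheta\|\phi\|_\infty\tau/L_0+C(L_0)\vartheta^2 .
\]
Choose first $L_0$ large and then $\vartheta_0$ small. This proves
Proposition~\ref{prop:up}. \qed

\section{Proof of Proposition \ref{prop:det}}\label{sec:det}
With $\rho=\lambda/s$ we have $p=\log\rho$, $a=s$ and $I=\lambda-s-s\log\rho$.
Start with residual service times $1/s,2/s,\dots,1$ and with
$\lfloor K/2\rfloor$ customers waiting. Put $t=s^2$, and let $\mathcal G$ be the
event that $|A(u)-su|\le K/2-2$ for all $u\le t$. On $\mathcal G$ no server
becomes idle, $D(u)=\lfloor su\rfloor$, and $1\le Y\le K$ on $[0,t]$. Changing
the arrival rate from $\lambda$ to $s$ gives
\[
\PP(T>t)\ge\rho^{-K}\e^{-It}\,\PP^*(\mathcal G),
\]
where $\PP^*$ refers to rate $s$.

Mogul'skii's theorem \cite{Mo} states that a random walk $Z_j$ with independent,
identically distributed steps of mean zero and variance one satisfies
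\[
\log\PP\Bigl(\max_{j\le n}|Z_j|\le x\Bigr)\sim-\frac{\pi^2n}{8x^2}
\qquad\text{as }x\to\infty\text{ and }n/x^2\to\infty .
\]
Apply it to $Z_j=st_j-j$, where $t_j$ is the $j$th arrival time, with $n=st+K$
and $x=K/2-3$. That event implies $\mathcal G$, so
$\log\PP^*(\mathcal G)\ge-(1+o(1))\pi^2st/(2K^2)$. Lemma~\ref{lem:exist} now
gives
\[
-\tm\le I+(1+o(1))\frac{\pi^2s}{2K^2}+O\Bigl(\frac{\log s}s\Bigr).
\]
The last term is negligible because $s/K^2\to\infty$. \qed

\end{document}
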